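\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Substituting Markov Processes:\\ Uniqueness and Measurability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every Markov process is the quantile image of a Markov process with uniform marginals, obtained by substituting independent variables at its atoms. We determine all real Markov processes for which this is the only such representation. For measurable $d$-dimensional Markov processes on a time interval we determine when a measurable representation exists. If it exists and the process is stationary and nonconstant, it can be chosen with the same $\rho$-mixing coefficients at all lags, and with the same $\alpha$-, $\beta$- and $\varphi$-mixing coefficients beyond any prescribed positive lag. As an application, stationary sticky Brownian motion on $[-1,1]$ has exactly one family of copulas satisfying the Chapman--Kolmogorov equations, and the Markov process defined by this family has no measurable version. If it is sampled with mesh $\delta$, these equations determine its copula at a fixed lag up to an error of exact order $\sqrt\delta$.
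\end{abstract}

\section{Introduction}\label{sec:1}

Let $\mathcal X=(X_t)_{t\in T}$, $T\subset\mathbb R$, be a real process, and let $F_t$ be the distribution function of $X_t$. If the $V_t$ are independent, uniformly distributed and independent of $\mathcal X$, then
\begin{equation}\label{eq:star}
U^*_t=F_t(X_t-)+V_t\,\bigl(F_t(X_t)-F_t(X_t-)\bigr)
\end{equation}
is uniformly distributed and $X_t=F_t^{-1}(U_t^*)$ a.s. (cf.~\cite{Ru}). We call $\mathcal U^*=(U_t^*)$ the \emph{independent substitution}. For stationary sequences it is the process constructed by Denker \cite{De}, who proved, in any dimension, that it inherits the mixing properties of $\mathcal X$ together with their rates. It also inherits the Markov property.

The independence of the $V_t$ looks like one convenient choice among many. In continuous time it is not even convenient: if atoms occur at uncountably many times, $\mathcal U^*$ has no measurable version. This leads to the two questions of this note. Suppose that the Markov property is to be kept. When is there any choice other than $\mathcal U^*$, and when is there a measurable one?

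Both are questions about Sklar's theorem. The laws of Markov processes with uniform marginals correspond to the families of copulas $(C_{st})_{s<t}$ which satisfy the Chapman--Kolmogorov equations
\begin{equation}\label{eq:CK}
C_{rt}(u,v)=\int_0^1\partial_2C_{rs}(u,w)\,\partial_1C_{st}(w,v)\,dw\qquad(r<s<t).
\end{equation}
Darsow, Nguyen and Olsen \cite{DNO} showed that the copulas of a Markov process satisfy (\ref{eq:CK}) if they are interpolated linearly across the atoms. These are the copulas of $\mathcal U^*$. For a single pair of variables, atoms destroy the uniqueness of the copula (see \cite{GN}). Sklar's theorem for arbitrary index sets, without a Markov requirement, is proved in \cite{BDS}. Boubel and Juillet \cite{BJ} resample quantile levels inside atoms to construct a distinguished Markov process with prescribed one-dimensional marginals. We know of no earlier answer to either question.

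The idea is as follows. At a time when $X_t$ is not at an atom, $U_t$ has to equal $F_t(X_t)$. A Markov process $\mathcal U$ therefore forgets at that time whatever it has stored inside the atoms, and it can keep information only during an uninterrupted sojourn of $\mathcal X$ among them. If such sojourns cover the time spent at atoms, we substitute one independent process for each sojourn and obtain a measurable $\mathcal U$. Marking random time intervals independently is a classical device, familiar from skew Brownian motion \cite{IM,Wa}. If there are no sojourns of positive length, nothing can be kept. Under a zero-one law at the atoms this forces $\mathcal U=\mathcal U^*$ in law, even if only the two-dimensional distributions of $\mathcal X$ are to be reproduced.

As an application we decide both questions for diffusions on a compact interval and for dams with subordinator input. We also show that uniqueness is typical for stationary processes whose marginal has both a discrete and a continuous part. For sticky Brownian motion we find the exact speed at which the freedom present in discrete time disappears as the mesh decreases. We leave open for which processes the strong or uniform mixing coefficients can be kept at all positive lags at once.

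\section{The main results and an application}\label{sec:2}

Let $\mathcal X=(X_t)_{t\in T}$ be an $\mathbb R^d$-valued Markov process. By this we mean only that past and future are conditionally independent given the present. All $\sigma$-fields are completed, and relations between events hold up to null sets. Let $F_t^{(k)}$ be the distribution function of the coordinate $X_t^{(k)}$, write $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and put
$$\pi_t=\bigl((F_t^{(1)})^{-1},\dots,(F_t^{(d)})^{-1}\bigr).$$
Let $\mathcal U=(U_t)_{t\in T}$ be a $]0,1[^d$-valued Markov process with uniformly distributed coordinates $U_t^{(k)}$, and put $X_t'=\pi_t(U_t)$. We call $\mathcal U$
\begin{description}
\item[(a)] a \emph{Markov substitute} of $\mathcal X$ if $(X_t')$ has the law of $\mathcal X$,
\item[(b)] a \emph{weak Markov substitute} if $(X'_s,X'_t)$ has the law of $(X_s,X_t)$ for all $s,t$.
\end{description}
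Processes with the same law are identified. For $d=1$ the weak Markov substitutes correspond to the solutions of (\ref{eq:CK}) in which $C_{st}$ is a copula of $(X_s,X_t)$.

Let $A_t$ be the set of $x\in\mathbb R^d$ such that $F_t^{(k)}$ jumps at $x^{(k)}$ for some $k$, and let $N_t$ be its complement. For $s<t$ define the event
$$S(s,t)=\operatorname*{ess\,inf}_{r\in T\cap[s,t]}\ \{X_r\in A_r\}.$$
It is the intersection over a suitable countable set of times, and its probability is the infimum of the probabilities of the finite intersections. An \emph{atom} of $X_t$ is a point $a\in\mathbb R^d$ with $P(X_t=a)>0$. We call it \emph{exposed} if
$$P(\{X_t=a\}\cap S(t,r))=0\quad\text{for all }r>t.$$
The right \emph{germ field} at $t$ is $\mathcal G_t^+=\bigcap_{r>t}\sigma(X_u:t\le u\le r)$, where all times belong to $T$. If $t=\max T$ we put $\mathcal G_t^+=\sigma(X_t)$. The left germ field $\mathcal G_t^-$ is defined symmetrically.

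The first theorem needs no regularity of $T$ or $\mathcal X$.

\begin{theorem}\label{th:unique}
For a real Markov process $(X_t)_{t\in T}$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal U^*$ is the only weak Markov substitute.
\item[(ii)] $\mathcal U^*$ is the only Markov substitute.
\item[(iii)] $P(S(s,t))=0$ for all $s<t$, and $\mathcal G_t^+$ and $\mathcal G_t^-$ are trivial under $P(\,\cdot\,|X_t=a)$ for every $t$ and every atom $a$ of $X_t$.
\end{enumerate}
\end{theorem}

For $T=\mathbb Z$, condition (iii) says that there are no atoms. Indeed, triviality of $\mathcal G_t^+$ makes $X_{t+1}$ constant on $\{X_t=a\}$, and then $P(S(t,t+1))>0$. In continuous time (iii) is compatible with atoms, as the examples below show.

A process is \emph{measurable} if it has a version for which $(t,\omega)\mapsto X_t(\omega)$ is measurable for the product of the Borel field with the underlying $\sigma$-field. All $X_t$ are then measurable for one countably generated $\sigma$-field, so the $L^2$ space of the process is separable. A stationary process on $\mathbb R$ is measurable if and only if it is continuous in probability.

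\begin{theorem}\label{th:meas}
For a measurable $\mathbb R^d$-valued Markov process on an interval $T$ the following are equivalent.
\begin{enumerate}
\item[(i)] There is a measurable Markov substitute.
\item[(ii)] There is a measurable weak Markov substitute.
\item[(iii)] There are at most countably many $t$ for which $X_t$ has an exposed atom.
\end{enumerate}
\end{theorem}

Now let $\mathcal X$ be stationary, with marginal law $m$ and transition kernels $P_t$. By the Markov property its mixing coefficients are (cf.~\cite{Br})
\begin{align*}
\alpha(t)&=\sup_{B,B'}|P(X_0\in B,X_t\in B')-m(B)m(B')|,\\
\rho(t)&=\sup_{f,g\in L^2(m)}\operatorname{Corr}(f(X_0),g(X_t)),\\
\beta(t)&=E\|P_t(X_0,\cdot)-m\|,\qquad
\varphi(t)=\operatorname{ess\,sup}\|P_t(X_0,\cdot)-m\|,
\end{align*}
where $\|\cdot\|$ is the supremum of the absolute value over Borel sets. The continuous-time Markov counterpart of the theorem in \cite{De} reads as follows.

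\begin{theorem}\label{th:stat}
Let $(X_t)_{t\in\mathbb R}$ be a stationary, measurable, $\mathbb R^d$-valued Markov process with nonconstant $X_0$.
\begin{enumerate}
\item[(a)] A measurable Markov substitute exists if and only if no atom of $X_0$ is exposed. For $d=1$, $\mathcal U^*$ is the only weak Markov substitute if and only if all atoms are exposed.
\item[(b)] If no atom is exposed, then for every $\epsilon>0$ there is a stationary, measurable Markov substitute with the same $\rho(t)$ as $\mathcal X$ for all $t>0$, and the same $\alpha(t)$, $\beta(t)$, $\varphi(t)$ for all $t\ge\epsilon$. It is ergodic, weakly mixing or mixing whenever $\mathcal X$ is.
\item[(c)] If $X_0$ has an atom, no stationary, measurable process with uniform marginals has the same $\beta(t)$ as $\mathcal X$ for all $t>0$.
\end{enumerate}
\end{theorem}

The criterion is easy to apply.

\begin{corollary}\label{cor:ex}
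\begin{enumerate}
\item[(a)] Let $\mathcal X$ be the stationary diffusion in natural scale on a compact interval, with a finite speed measure of full support. An atom is exposed if and only if it lies in the support of the continuous part of the speed measure.
\item[(b)] Let $\mathcal X$ be the stationary content of a dam with unit release rate, fed by a driftless subordinator of mean rate less than one. If the L\'evy measure is finite, there is a measurable Markov substitute. If it is infinite, $\mathcal U^*$ is the only weak Markov substitute, and it is not measurable.
\end{enumerate}
\end{corollary}

For a probability $m$ on $\mathbb R$, let $\mathcal P(m)$ be the set of stationary, measurable Markov processes on $\mathbb R$ with marginal $m$. We give it the topology of strong convergence of the semigroups on $L^2(m)$, locally uniformly in $t$.

\begin{corollary}\label{cor:type}
Every member of $\mathcal P(m)$ has a measurable Markov substitute if and only if $m$ is purely discrete or continuous. For every other $m$, the processes whose only weak Markov substitute is the nonmeasurable $\mathcal U^*$ form a dense $G_\delta$ in $\mathcal P(m)$.
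\end{corollary}

\emph{Sticky Brownian motion} on $[-1,1]$ is the diffusion with speed measure $dx+\gamma\,\delta_0$, where $\gamma>0$. Its atom is exposed. It therefore has exactly one family of copulas satisfying (\ref{eq:CK}), and no measurable Markov substitute. This leaves a trace in discrete time. Let $C^*_{0t}$ be the distribution function of $(U_0^*,U_t^*)$.

\begin{theorem}\label{th:sticky}
Let $\mathcal X$ be stationary sticky Brownian motion on $[-1,1]$, and fix $t>0$. There are constants $0<c_1<c_2$, depending only on $t$ and $\gamma$, such that for $\delta=t/n$, $n\ge2$,
$$c_1\sqrt\delta\ \le\ \sup_{\mathcal U}\ \sup_{u,v}\bigl|P(U_0\le u,U_t\le v)-C^*_{0t}(u,v)\bigr|\ \le\ c_2\sqrt\delta.$$
Here $\mathcal U$ runs through the weak Markov substitutes of $(X_s)_{s\in\delta\mathbb Z}$. The lower bound holds already for a stationary Markov substitute.
\end{theorem}

\section{The proofs of the theorems}\label{sec:3}

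Write $P_{st}h(X_s)=E[h(X_t)|X_s]$. In the first three lemmas $\mathcal U$ is a weak Markov substitute, and a prime marks objects defined from $(X_t')$ in place of $\mathcal X$. Note that $(X_t')$ need not be Markov.

On $\{X_s'\in N_s\}$ we have $U_s^{(k)}=F_s^{(k)}(X_s'^{(k)})$ for every $k$, so $U_s$ and $X_s'$ generate the same $\sigma$-field on this event. Hence, for $s\le t$ and bounded $h$,
\begin{equation}\label{eq:N}
E[h(X_t')\,|\,U_r,\ r\le s]=P_{st}h(X_s')\quad\text{on }\{X_s'\in N_s\}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $D\subset T$ be finite, with minimum $s$ and maximum $t$. Let $\tau$ be the first $r\in D$ with $X_r\in N_r$, and $\tau=t$ if there is none. Then $(X_s,\tau,X_\tau)$ and $(X_s',\tau',X'_{\tau'})$ have the same law. Consequently, for Borel sets $B$,
\begin{equation}\label{eq:S}
P(\{X_s'\in B\}\cap S'(s,t))=P(\{X_s\in B\}\cap S(s,t)).
\end{equation}
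If $|f|\le\one_B\circ\pi_s$, $E[f(U_s)|X_s']=0$, $h$ is bounded and $M_r=P_{rt}h(X_r)$, then
\begin{equation}\label{eq:mart}
|E f(U_s)h(X_t')|\le E\bigl[\,|M_\tau-M_s|;\ X_s\in B\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $s\le r_1<\dots<r_j\le r$, and let $g,g_1$ be bounded. Conditioning successively from the right and using (\ref{eq:N}), we get
$$E\Bigl[g(X_s')\prod_{i}\one_{N_{r_i}}(X'_{r_i})\,g_1(X_r')\Bigr]
=E\bigl[(g\,P_{sr_1}\one_{N_{r_1}}P_{r_1r_2}\cdots\one_{N_{r_j}}P_{r_jr}g_1)(X_s)\bigr].$$
The last step uses only the law of $(X_s',X'_{r_1})$. The same formula holds without primes. Since $\one_{A_r}=1-\one_{N_r}$, expanding products gives the first assertion. The event that $X_r\in A_r$ for all $r\in D$ equals $\{\tau=t,X_\tau\in A_t\}$, so taking the infimum over $D$ gives (\ref{eq:S}).

By (\ref{eq:N}), applied on each event $\{\tau'=r\}$ with $r<t$, we have $Ef(U_s)h(X_t')=Ef(U_s)M'_{\tau'}$. Also $Ef(U_s)M_s'=0$. Subtracting and using the first assertion gives (\ref{eq:mart}).
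\end{proof}

\begin{lemma}\label{lem:kill}
Let $s<t$, and let $f,g$ be bounded. Suppose that $E[g(U_t)|U_r]=0$ on $\{X_r'\in N_r\}$ for all $r\in T\cap[s,t]$, or that the same holds for $E[f(U_s)|U_r]$. Then
$$Ef(U_s)g(U_t)=E[f(U_s)g(U_t);\ S'(s,t)].$$
\end{lemma}

\begin{proof}
Let $D\subset T\cap[s,t]$ be finite. Under the first hypothesis, the event that $r$ is the first time in $D$ with $X_r'\in N_r$ contributes zero to the left side, by the Markov property at $r$. Under the second hypothesis use the last such time. There remains the event that $X_r'\in A_r$ for all $r\in D$. It decreases to $S'(s,t)$ along a suitable sequence of sets $D$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $a$ be an exposed atom of $X_s$, and let $\mathcal G_s^+$ be trivial under $P(\,\cdot\,|X_s=a)$. If $f$ is bounded, vanishes outside $\pi_s^{-1}\{a\}$ and satisfies $Ef(U_s)=0$, then $E[f(U_s)|U_t]=0$ for all $t>s$.
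\end{lemma}

\begin{proof}
We may assume $|f|\le1$. Fix $t>s$ and $h$ with $|h|\le1$, and let $s<r\le t$. Apply (\ref{eq:mart}) with $B=\{a\}$ and a set $D$ containing $r$. Since $M$ is a martingale,
\begin{align*}
|Ef(U_s)h(X_t')|&\le E[\,|M_{\tau\wedge r}-M_s|;X_s=a]+2P(X_s=a,\tau>r)\\
&\le E[\,|M_r-M_s|;X_s=a]+2P(X_s=a,\tau>r).
\end{align*}
The infimum over $D$ of the last term is zero, because $a$ is exposed. We have $M_r=E[h(X_t)|X_u,\ s\le u\le r]$. As $r$ decreases through $T\cap\,]s,t]$, this converges in $L^1$ to $E[h(X_t)|\mathcal G_s^+]$, which equals $M_s$ on $\{X_s=a\}$. Hence $Ef(U_s)h(X_t')=0$.

Thus $E[f(U_s)|X_t']=0$ for all $t\ge s$, and so $E[f(U_s)|U_t]=0$ on $\{X_t'\in N_t\}$. For every bounded $g$ and $t>s$, Lemma \ref{lem:kill} now gives
$$|Ef(U_s)g(U_t)|\le\|g\|_\infty P(\{X_s'=a\}\cap S'(s,t)).$$
This is zero by (\ref{eq:S}).
\end{proof}

We turn to the construction of substitutes. Suppose that Borel sets $G_t\subset A_t$ are given such that
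\begin{equation}\label{eq:G}
\begin{gathered}
G_t\text{ contains all atoms of }X_t,\\
S(s,t)\subset\{X_s\in G_s,\ X_t\in G_t\}\quad(s<t).
\end{gathered}
\end{equation}
The choice $G_t=A_t$ is always possible. Let $(W_t)_{t\in\mathbb R}$ be a stationary, measurable Markov process on a Polish space, with kernels $Q_t$ and a nonatomic marginal law $\kappa$.

For $t_1<\dots<t_n$, let $Z_{t_1},\dots,Z_{t_n}$ be, conditionally on $\mathcal X$, the following Markov chain. It starts with law $\kappa$. Its step from $t_i$ to $t_{i+1}$ uses the kernel $Q_{t_{i+1}-t_i}$ on $S(t_i,t_{i+1})$, and is an independent draw from $\kappa$ otherwise. With an extra symbol $*$, put
$$Y_t=\begin{cases}(X_t,Z_t)&\text{if }X_t\in G_t,\\ (X_t,*)&\text{otherwise.}\end{cases}$$
Since $S(r,t)=S(r,s)\cap S(s,t)$ and $\kappa$ is invariant, these distributions are consistent. They define a process $\mathcal Y$.

\begin{lemma}\label{lem:constr}
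$\mathcal Y$ is Markov. There is a Markov substitute $\mathcal U$ with $\pi_t(U_t)=X_t$ and $\sigma(U_t)=\sigma(Y_t)$ for all $t$. It is measurable, respectively stationary, if $\mathcal Y$ is.
\end{lemma}

\begin{proof}
Put $s=t_{n-1}$ and $t=t_n$. The conditional law of $Z_{t_1},\dots,Z_s$ given $\mathcal X$ depends only on $(X_r)_{r\le s}$, whereas $S(s,t)$ depends only on $(X_r)_{r\ge s}$. Hence the law of $Y_t$, given $(X_r)_{r\le s}$ and $Z_{t_1},\dots,Z_s$, is a function of $(X_s,Z_s)$. By (\ref{eq:G}) it does not involve $Z_s$ if $X_s\notin G_s$. So $\mathcal Y$ is Markov.

Let $\iota$ be a Borel injection of the state space of $\mathcal Y$ into $\mathbb R$. By (\ref{eq:G}), $\iota(Y_t)$ has no atoms. Define
$$H_t^{(k)}(x,z)=P(X_t^{(k)}<x)+P(X_t^{(k)}=x,\ \iota(Y_t)\le z)$$
and $U_t^{(k)}=H_t^{(k)}(X_t^{(k)},\iota(Y_t))$. If $F_t^{(k)}$ jumps at $x$, then conditionally on $X_t^{(k)}=x$ the variable $U_t^{(k)}$ is uniform on the jump interval and a.s. determines $\iota(Y_t)$. Off the jumps it equals $F_t^{(k)}(X_t^{(k)})$. Therefore $U_t^{(k)}$ is uniform and $\pi_t(U_t)=X_t$.

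Moreover, $U_t$ determines $Y_t$ on $\{X_t\in A_t\}$, and $Y_t=(X_t,*)$ on the complement. Thus $\sigma(U_t)=\sigma(Y_t)$, and $\mathcal U$ is Markov. Finally, $H_t^{(k)}(x,z)$ is jointly measurable if $\mathcal Y$ is measurable, and does not depend on $t$ if $\mathcal Y$ is stationary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
Clearly (i) implies (ii).

Assume (iii), and let $\mathcal U$ be a weak Markov substitute. Lemma \ref{lem:rigid} applies to every atom, in both directions of time. Since $d=1$, the variables $f(U_s)$ considered there span a dense subspace of $L^2(\sigma(U_s))\ominus L^2(\sigma(X_s'))$. Hence, for all $s<t$ and bounded $f,g$,
$$Ef(U_s)g(U_t)=E\bigl[E[f(U_s)|X_s']\ E[g(U_t)|X_t']\bigr].$$
So $\mathcal U$ and $\mathcal U^*$ have the same two-dimensional distributions. Both are Markov, and (i) follows.

It remains to construct a second substitute when (iii) fails. Suppose first that $P(S(s,t))>0$ for some $s<t$. Use Lemma \ref{lem:constr} with $G_r=A_r$ for all $r$ and with $W$ constant in time. On $S(s,t)$ both $U_s$ and $U_t$ determine the variable $Z_s=Z_t$, which has law $\kappa$ given $\mathcal X$. They are therefore not conditionally independent given $\mathcal X$, and $\mathcal U$ differs from $\mathcal U^*$.

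Suppose next that $\Gamma\in\mathcal G_t^+$ and $p=P(\Gamma|X_t=a)\in\,]0,1[$. The case of $\mathcal G_t^-$ is symmetric. Change (\ref{eq:star}) only at time $t$ and only on $\{X_t=a\}$, replacing $V_t$ by $pV_t$ on $\Gamma$ and by $p+(1-p)V_t$ off $\Gamma$. The new process $\mathcal U$ has uniform marginals and projects onto $\mathcal X$.

For $r\ne t$, the event $\Gamma$ is measurable with respect to the part of $\mathcal X$ between $t$ and $r$. Thus $(U_u)_{u\le r}$ is a function of $(X_u,V_u)_{u\le r}$, and given the latter, the law of $(U_u)_{u>r}$ depends only on $X_r$. This is the Markov property at $r$. The same argument with time reversed gives it at $t$. Finally, $U_t$ is not independent of $\Gamma$ given $X_t=a$, so $\mathcal U$ differs from $\mathcal U^*$.
\end{proof}

From now on $T$ is an interval and $\mathcal X$ is measurable. With $q,r$ running through the rationals in $T$, put
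$$\Omega_t=\bigcup_{r<t<q}S(r,q),\qquad
\Omega_t^+=\bigcup_{q>t}\ \bigcap_{t<r<q}S(r,q),\qquad
\Omega_t^-=\bigcup_{q<t}\ \bigcap_{q<r<t}S(q,r).$$

\begin{lemma}\label{lem:reg}
All but countably many $t$ have the following properties.
\begin{enumerate}
\item[(a)] $\mathcal G_t^+=\mathcal G_t^-=\sigma(X_t)$.
\item[(b)] $\Omega_t^+=\Omega_t^-=\Omega_t=\{X_t\in G_t^0\}$ for a Borel set $G_t^0\subset A_t$.
\item[(c)] An atom of $X_t$ is exposed if and only if it does not belong to $G_t^0$.
\end{enumerate}
If $\mathcal X$ is stationary on $\mathbb R$, they hold for all $t$, with one set $G^0$.
\end{lemma}

\begin{proof}
An event which belongs to both the past and the future at $t$ is conditionally independent of itself given $X_t$. It therefore belongs to $\sigma(X_t)$.

Let $\mathcal F_t=\sigma(X_r:r\le t)$. The spaces $L^2(\mathcal F_{t+})\ominus L^2(\mathcal F_t)$ are mutually orthogonal, so by separability all but countably many vanish. If the one at $t$ vanishes, then $\mathcal G_t^+$ belongs to both the past and the future. Arguing likewise for $\mathcal G_t^-$ gives (a).

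For rational $q$, the functions $r\mapsto P(S(r,q))$, $r<q$, and $r\mapsto P(S(q,r))$, $r>q$, are monotone. Discard their discontinuities and the endpoints of $T$. For the remaining $t$ and rational $q>t$, the nested events $\bigcup_{r<t}S(r,q)$ and $\bigcap_{t<r<q}S(r,q)$ have equal probability. Hence $\Omega_t^+=\Omega_t$, and similarly $\Omega_t^-=\Omega_t$. This event belongs to the past and to the future, and it is contained in $\{X_t\in A_t\}$. This proves (b).

Assertion (c) follows from $\Omega_t\subset\bigcup_{q>t}S(t,q)\subset\Omega_t^+$. In the stationary case none of the three properties depends on $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:meas}]
Clearly (i) implies (ii).

Assume (ii). Consider a time $t$ with property (a) of Lemma \ref{lem:reg} at which there is an exposed atom $a$. Since $U_t$ has no atoms, there is a bounded $f_t$, vanishing outside $\pi_t^{-1}\{a\}$, such that $f_t(U_t)$ has mean zero and variance one. By Lemma \ref{lem:rigid}, these variables are orthonormal as $t$ varies. The $L^2$ space of $\mathcal U$ is separable, and (iii) follows.

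Assume (iii). Choose a countable set $D\subset T$ which contains the rationals of $T$, the exceptional times of Lemma \ref{lem:reg}, and the times with an exposed atom. Enlarge it so that
$$S(p,q)=\bigcap_{r\in D\cap[p,q]}\{X_r\in A_r\}\quad\text{for all rational }p<q\text{ in }T.$$
Every point of $]s,t[$ lies in a rational subinterval of $]s,t[$. Hence, for all $s<t$,
\begin{equation}\label{eq:D}
S(s,t)=\{X_s\in A_s,\ X_t\in A_t\}\cap\bigcap_{r\in D\cap[s,t]}\{X_r\in A_r\}.
\end{equation}
Put $G_t=A_t$ for $t\in D$ and $G_t=G_t^0$ otherwise. Then (\ref{eq:G}) holds. By Lemma \ref{lem:constr} it suffices to find a measurable version of $\mathcal Y$.

Let $J_t$ be the random set of those $q\in D$ for which $X_r\in A_r$ at all $r\in D$ in the closed interval between $t$ and $q$. For $t\in D$ the event $\{J_t\ne\emptyset\}$ equals $\{X_t\in A_t\}$. For $t\notin D$ it equals $\Omega_t^+\cup\Omega_t^-$. In both cases it is $\{X_t\in G_t\}$. By (\ref{eq:D}), for $s<t$ we have a.s. $J_s=J_t$ on $S(s,t)$ and $J_s\cap J_t=\emptyset$ off $S(s,t)$.

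Enumerate $D$, and let $q(t)$ be the first element of $J_t$. Take independent copies $W^q$, $q\in D$, of $W$, independent of $\mathcal X$. Put
\begin{equation}\label{eq:version}
Y_t=(X_t,W_t^{q(t)})\ \text{ if }J_t\ne\emptyset,\qquad Y_t=(X_t,*)\ \text{ otherwise.}
\end{equation}
This process has the required finite-dimensional distributions. It is jointly measurable, because each set $\{(t,\omega):q\in J_t(\omega)\}$ is.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Part (a) follows from Theorems \ref{th:unique} and \ref{th:meas} and Lemma \ref{lem:reg}.

(b) The semigroup $(P_t)$ is strongly continuous on $L^2(m)$. Testing with a centered unit vector in the domain of its generator gives a constant $c>0$ with $\rho(t)\ge1-ct$. We may assume $\epsilon\le1/(2c)$. Then $e^{-2ct}\le\rho(t)$ for $t\le\epsilon$.

For a two-sided Brownian motion $B$, the windows $(B_{t-u}-B_t)_{0\le u\le\epsilon}$ form a stationary Markov process in $C[0,\epsilon]$. Its values at distance at least $\epsilon$ are independent. Let $W$ follow this process, switching to an independent copy at each point of a Poisson process of rate $2c$. On the centered functions in $L^2(\kappa)$ we then have
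\begin{equation}\label{eq:Q}
\|Q_t\|\le e^{-2ct}\,\one_{\{t<\epsilon\}}\le\rho(t).
\end{equation}

The sets $G_t=G^0$ satisfy (\ref{eq:G}), and the corresponding $\mathcal Y$ is stationary. A measurable version is obtained from (\ref{eq:version}) by replacing the second component with $*$ when $X_t\notin G^0$. By Lemma \ref{lem:constr} it suffices to verify the mixing assertions for $\mathcal Y$. Its coefficients are at least those of $\mathcal X$.

Write a square integrable function of $Y_0$ as $f=\bar f+f^\circ$, where $\bar f$ is its conditional expectation given $X_0$. The construction gives
\begin{equation}\label{eq:two}
Ef(Y_0)g(Y_t)=E\bar f(X_0)\bar g(X_t)
+E\bigl[\langle f^\circ(X_0,\cdot),Q_tg^\circ(X_t,\cdot)\rangle_\kappa;\ S(0,t)\bigr].
\end{equation}
For centered $f$ and $g$, by (\ref{eq:Q}), this is at most
$$\rho(t)\bigl(\|\bar f\|_2\|\bar g\|_2+\|f^\circ\|_2\|g^\circ\|_2\bigr)\le\rho(t)\|f\|_2\|g\|_2.$$
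So $\rho(t)$ is unchanged for all $t>0$.

For $t\ge\epsilon$ the last term in (\ref{eq:two}) vanishes, which is the situation of \cite{De}. If $f,g$ are indicators, then $\bar f,\bar g$ take values in $[0,1]$ and are mixtures of indicators. Hence $\alpha(t)$ is unchanged. The transition law of $\mathcal Y$ from a state above $x$ and its stationary law arise from $P_t(x,\cdot)$ and $m$ by adjoining the second component with the same kernel. Their distance is therefore $\|P_t(x,\cdot)-m\|$, so $\beta(t)$ and $\varphi(t)$ are unchanged.

By the Markov property, the covariance of two cylinder functions of $\mathcal Y$ at a large lag is, up to a fixed change of the lag, the covariance of some $f(Y_0)$ and $g(Y_t)$. By (\ref{eq:two}) it equals that of $\bar f(X_0)$ and $\bar g(X_t)$. Thus ergodicity, weak mixing and mixing pass to $\mathcal Y$.

(c) Let $a$ be an atom of $X_0$. The inequality $m\ge m\{a\}P_t(a,\cdot)$ gives $\|P_t(a,\cdot)-m\|\le1-m\{a\}$. Hence $\beta(t)\le1-m\{a\}^2$ for all $t$. Now let $\mathcal U$ be stationary and measurable with uniform marginals. For every $\eta>0$, the probability of $|U_0^{(1)}-U_t^{(1)}|<\eta$ tends to one as $t\to0$. Under independence it is at most $2\eta$. So the $\beta$-coefficient of $\mathcal U$ tends to one.
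\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
Write $N=N_t$. By Fubini's theorem, on $S(0,t)$ the process a.s. spends zero time in $N$ during $[0,t]$.

(a) Let $\mu$ be the speed measure and $\mu_c$ its continuous part. Started at an atom $a$, the process is $B_{\theta(t)}$, where $B$ is a Brownian motion with local times $\ell^x$ and $\theta$ is the inverse of $s\mapsto\int\ell_s^x\,\mu(dx)$ (see \cite{IM}). Its time in $N$ during $[0,t]$ is $\int\ell^x_{\theta(t)}\,\mu_c(dx)$. For $t>0$ the integrand is continuous in $x$ and positive at $a$. So $a$ is exposed if it lies in the support of $\mu_c$.

Otherwise $\mu_c(I)=0$ for a neighborhood $I$ of $a$, and $P(X_r\in N\cap I)=0$ for every $r$. The path stays in $I$ for a positive time, so $a$ is not exposed.

(b) By the Pollaczek--Khinchine formula, the stationary law has exactly one atom, at $0$. If the L\'evy measure is finite, an empty dam stays empty until the first jump. If it is infinite, jumps occur at arbitrarily small times, and each is followed by an interval of positive content. The atom is then exposed. Now apply Theorems \ref{th:unique} and \ref{th:meas} and Lemma \ref{lem:reg}.
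\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:type}]
If $m$ is continuous, there are no atoms. If it is purely discrete, then $P(S(s,t))=1$. In both cases no atom is exposed.

Otherwise take a diffusion on $[0,1]$ whose speed measure consists of atoms with the same masses as those of $m$ and a multiple of Lebesgue measure carrying the remaining mass. Transport it to $(\mathbb R,m)$ by an isomorphism of measure spaces. By Corollary \ref{cor:ex} this gives $\mathcal X^0\in\mathcal P(m)$ with all atoms exposed.

The function $P(S(0,1/n))$ is an infimum of continuous functions on $\mathcal P(m)$. The processes with all atoms exposed are the common zeros of these functions, so they form a $G_\delta$.

To see that it is dense, recall that any $(P_t)$ is the limit of the semigroups $\exp(tn(P_{1/n}-I))$. For fixed $n$, consider the process which moves like $(X^0_{\eta t})$ and, at rate $n$, jumps according to $P_{1/n}$. All its atoms are exposed, since the first of these jumps occurs at a positive time. Conditioning on the jump times shows that its semigroup tends to $\exp(tn(P_{1/n}-I))$ as $\eta\to0$. Theorem \ref{th:stat}(a) completes the proof.
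\end{proof}

\begin{remark}
``Countably many'' in Theorem \ref{th:meas} cannot be replaced by ``a null set of''. Let $K$ be the Cantor set, and put $X_t=\operatorname{dist}(t,K)\,\xi_I$ on each complementary interval $I$, with independent standard normal $\xi_I$, and $X_t=0$ on $K$. This measurable Markov process has an exposed atom exactly for $t\in K$.

The restriction $t\ge\epsilon$ in Theorem \ref{th:stat}(b) cannot in general be dropped for $\alpha$ or $\varphi$ either. A two-state chain with weights $0<p<1-p$ has $\alpha(t)\le p(1-p)<1/4$ and $\varphi(t)\le1-p$. For a stationary, measurable process with uniform marginals these coefficients tend to $1/4$ and $1$ as $t\to0$.
\end{remark}

\section{Appendix}\label{sec:4}

We prove Theorem \ref{th:sticky}. The upper bound rests on a quantitative form of Lemma \ref{lem:rigid}, valid for every Markov chain.

\begin{lemma}\label{lem:quant}
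Let $T=\delta\mathbb Z$, let $\mathcal U$ be a weak Markov substitute, and let $s<r<t$ belong to $T$. Define $\tau$ as in Lemma \ref{lem:transfer} for $D=T\cap[s,r]$. If $|f|\le1$, $E[f(U_s)|X_s']=0$ and $0\le g\le1$, then
\begin{multline*}
|Ef(U_s)g(U_t)|\le P(S(s,r))+P(S(r,t))\\
+\sup_{0\le h\le1}E\,|P_{\tau r}h(X_\tau)-P_{sr}h(X_s)|.
\end{multline*}
\end{lemma}

\begin{proof}
Put $k(U_r)=E[g(U_t)\one_{S'(r,t)^c}|U_r]$ and $h(X_r')=E[k(U_r)|X_r']$. Both take values in $[0,1]$. Decompose according to the last time $q\in T\cap[r,t]$ with $X_q'\in N_q$. Since $X_q'$ determines $U_q$ there,
$$k(U_r)=\sum_qE[h_q(X_q')|U_r]$$
for bounded functions $h_q$ supported on $N_q$. Hence $h=\sum_qP_{rq}h_q$. For $p\le r$, the Chapman--Kolmogorov equations of $\mathcal X$ give
$$E[k(U_r)|X_p']=\sum_qP_{pq}h_q(X_p')=P_{pr}h(X_p')=E[h(X_r')|X_p'].$$
So $w=k-h\circ\pi_r$ satisfies the first hypothesis of Lemma \ref{lem:kill} on $[s,r]$, and $|w|\le1$. Now
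$$Ef(U_s)g(U_t)=E[f(U_s)g(U_t);S'(r,t)]+Ef(U_s)w(U_r)+Ef(U_s)h(X_r').$$
Estimate the first two terms by Lemma \ref{lem:kill} and (\ref{eq:S}), and the third by (\ref{eq:mart}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sticky}]
Let $\mu=dx+\gamma\delta_0$. The generator $L=\frac12\frac{d}{d\mu}\frac{d}{dx}$, with Neumann conditions at $\pm1$, is self-adjoint on $L^2(\mu)$ and has Dirichlet form $\frac12\int (u')^2dx$. We write $P^x$, $E^x$ for the process started at $x$, and $p(s)=P^0(X_s=0)$. All constants depend only on $t$ and $\gamma$.

\emph{The exit from the atom.} The solution of $(\lambda-L)u=\one_{\{0\}}$ is a multiple of $\cosh(\sqrt{2\lambda}(1-|x|))$. Evaluating the equation at $0$ gives
$$\int_0^\infty\lambda e^{-\lambda s}(1-p(s))\,ds
=\frac{\sqrt{2\lambda}\tanh\sqrt{2\lambda}}{\gamma\lambda+\sqrt{2\lambda}\tanh\sqrt{2\lambda}}
\sim\frac{\sqrt2}{\gamma\sqrt\lambda}\quad(\lambda\to\infty).$$
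By the spectral theorem $p$ is decreasing. Karamata's Tauberian theorem therefore yields $1-p(\delta)\asymp\sqrt\delta$.

The function $u(x)=|x|-x^2/2$ lies between $|x|/2$ and $|x|$. It satisfies $Lu(0)=1/\gamma$ and $Lu=-1/2$ elsewhere. Thus
$$E^0u(X_\delta)=\int_0^\delta\Bigl(\frac{p(s)}\gamma-\frac{1-p(s)}2\Bigr)ds\sim\frac\delta\gamma,$$
and $E^0|X_\delta|\asymp\delta$.

Let $\sigma$ be the first nonnegative grid time with $X_\sigma\ne0$. Under $P^0$, the variable $\sigma/\delta$ is geometric and independent of $X_\sigma$, which has the law of $X_\delta$ given $X_\delta\ne0$. Hence
\begin{equation}\label{eq:exit}
E^0\sigma=\frac{\delta}{1-p(\delta)}\asymp\sqrt\delta,\qquad
E^0|X_\sigma|=\frac{E^0|X_\delta|}{1-p(\delta)}\asymp\sqrt\delta.
\end{equation}

\emph{The upper bound.} For $0\le h\le1$ and $s\ge t/6$, the spectral theorem bounds the $L^2$ norm and the energy of $LP_sh$, and hence its supremum norm. Since
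$$\partial_sP_sh=LP_sh,\qquad \partial_xP_sh(x)=2\int_{[-1,x[}LP_sh\,d\mu\quad(x\ne0),$$
the function $(s,x)\mapsto P_sh(x)$ is Lipschitz for $s\ge t/6$, uniformly in $h$.

Apply Lemma \ref{lem:quant} with $s=0$ and a grid point $r\in[t/3,2t/3]$. Each of its first two terms is at most $P^0(\sigma>t/3)$. In the third term $\tau=0$ unless $X_0=0$, so this term is at most
$$P^0(\sigma>t/6)+C\,E^0(\sigma+|X_\sigma|).$$
By (\ref{eq:exit}) and Markov's inequality, $|Ef(U_0)g(U_t)|\le C\sqrt\delta$ for $f,g$ as in the lemma. Since $\mathcal X$ is reversible, the same holds with the two times exchanged.

Put $\xi=\one_{\{U_0\le u\}}$, $\zeta=\one_{\{U_t\le v\}}$, $\bar\xi=E[\xi|X_0']$ and $\bar\zeta=E[\zeta|X_t']$. Then
$$E\xi\zeta-C^*_{0t}(u,v)=E(\xi-\bar\xi)\zeta+E\bar\xi(\zeta-\bar\zeta),$$
and the upper bound follows.

\emph{The lower bound.} For a grid time $q$, let $\eta_q$ be the sign of the first nonzero value of $\mathcal X$ at grid times $\ge q$. The past of $(X_q,\eta_q)$ is a function of the past of $\mathcal X$ and of $\eta_q$, while its future is a function of the future of $\mathcal X$. So it is a stationary Markov chain.

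Apply independent substitution to this chain, assigning to the states $(0,-1)$ and $(0,1)$ the lower and the upper half of the jump interval of $F=F_0$. This gives a stationary Markov substitute of the sampled process. For $u=1/2$ and $v=F(0-)$, symmetry gives
\begin{align*}
P(U_0\le u,U_t\le v)-C^*_{0t}(u,v)
&=P(X_0=0)\,E^0\bigl[(\one_{\{X_\sigma<0\}}-\tfrac12)\one_{\{X_t<0\}}\bigr]\\
&=\tfrac14P(X_0=0)\,E^0[\sgn X_\sigma\,\sgn X_t].
\end{align*}
Again by symmetry, $\sgn(x)E^x\sgn X_s$ is the probability of not reaching $0$ by time $s$. The process $e^{\pi^2s/8}\sin(\pi|X_s|/2)$, stopped on reaching $0$, is a martingale. So for $s\le t$ this probability is at least $e^{-\pi^2t/8}|x|$. Since $X_t=0$ on $\{\sigma>t\}$, we obtain
$$E^0[\sgn X_\sigma\,\sgn X_t]\ge e^{-\pi^2t/8}\,P^0(\sigma\le t)\,E^0|X_\sigma|.$$
Finally $P^0(\sigma\le t)\ge1-p(t)>0$, and (\ref{eq:exit}) gives the lower bound.
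\end{proof}

\end{document}
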